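# Language Learning with Little Memory: Superset Queries, Passes and Tell-Tales

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinber and Stephan showed that a learner with limited long term memory can be made set driven. The new learner keeps all its data, so their theorem does not say what a small memory can achieve. We prove a quantitative counterpart. Suppose that a deterministic machine with $m\ge\log N$ bits solves a problem about a subset $D$ of an $N$-element universe, using $p$ passes over an arbitrary presentation of $D$. Then $O(p^5m\log^2N)$ queries of the form "is $D\subseteq X$?" solve the same problem. This holds for all promise and search problems, and the linear dependence on $m$ is optimal.

It follows that polylogarithmic memory and passes are equivalent to polylogarithmically many superset queries. We derive tell-tale characterizations of learning with little memory in two settings: finite languages with several passes, and conservative learning of infinite languages from incomplete text.

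## 1 Introduction

A text lists a language in an unknown order and with unknown repetitions [11]. What can be extracted from it by a learner that cannot store what it has read? Kinber and Stephan [15] studied this question in the long term memory model of Freivalds, Kinber and Smith [9]. They proved that a family is learnable under some memory bound iff it is learnable by a set driven machine, and that linear memory then suffices. Below linear memory they found a hierarchy, but gave no description of its levels.

Later work treats finitely many memory states [4, 18] and bounded buffers of examples [16]. Flammarion et al. [8] prove an exponential memory lower bound for identifying finite automata of a given size. Lange and Zilles [19] relate learning from text to Angluin's superset queries [2], without bounds on resources. We show that every bit of memory can be replaced by polylogarithmically many such queries.

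The theorem applies to all deterministic streaming algorithms whose task depends only on the set of items read. For streams with deletions there is a normal form, the linear sketch (Ganguly [10]; Li, Nguyen and Woodruff [20]). Those proofs cancel insertions against deletions, which a text does not permit.

Without deletions, the closest results concern total functions. Feldman et al. [7] make streaming algorithms for total symmetric functions mergeable, and show that this fails for promise and search problems. Knop, Lovett, McGuire and Yuan [17] relate two-party communication to AND-decision trees. By duality this gives a simulation by superset queries for total Boolean functions, with polynomial loss. Learning, however, is a promise problem: a learner may behave arbitrarily on sets outside its family. Lower bounds for particular promise and search problems were proved by Chakrabarti and Kale [5] and by Stoeckl [24]. They use many input blocks that lead to the same state, as we do.

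Three known techniques enter our main proof: the projection argument of Raz and McKenzie [23], the sample compression bound of Littlestone and Warmuth [21], and reweighting in the manner of Clarkson [6]. We combine them to build a presentation in which a few elements are repeated often and every other element leaves no trace.

## 2 The Models of Learning

Let $\Sigma$ be a finite alphabet. Languages are r.e. subsets of $\Sigma^*$. A *text* for $L$ is an infinite sequence of words and pauses whose range, the set of words occurring in it, is $L$. We write $[b]=\{1,\dots,b\}$, and $\log$ has base 2.

**Definition 2.1** An *inductive inference machine* (IIM) keeps a bit string, its *long term memory*, between two inputs. From this string and the next input it determines a new string and possibly a guess. It *infers* $L$ if on every text for $L$ its most recent guess is eventually a fixed index of $L$. It is *conservative* if it never abandons a guess whose language contains all data read. Its *configuration* is its memory together with its most recent guess, if any.

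As in [15], the work within one step is not charged. We do not require learners to be recursive. Our necessary conditions therefore cover recursive learners as well, while the characterizations are information-theoretic.

**Definition 2.2** An IIM for a family $\mathcal L$ is *compressing* if there are $c\ge1$ and $0<\varepsilon\le1$ with the following property. Whenever $\ell\ge1$ and $range(\sigma)\subseteq L\cap\Sigma^{\le\ell}$ for some $L\in\mathcal L$, the memory after $\sigma$ has at most
$$c\,\ell^c\,(|range(\sigma)|+1)^{1-\varepsilon}$$
bits.

The criteria LIM:$f$ and CONV:$f$ of [15] bound the memory by $f(s)$, where $s$ is the total length of the distinct words read. Such learners are compressing if $f(s)=O(s^{1-\varepsilon})$. So is every learner whose memory is polynomial in $\ell$.

**Definition 2.3** Let $U$ be a set of $N\ge2$ elements. A *$p$-pass machine* with $m$ bits and length $T$ has at most $2^m$ states. Starting in a fixed state, it reads a sequence $\sigma\in U^T$ from left to right $p$ times. Its deterministic transitions may depend on the pass and the position.

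A *problem* specifies the correct answers for some nonempty sets $D\subseteq U$. The machine *solves* it if, for all such $D$ and all $\sigma\in U^T$ with range $D$, the answer attached to the final state is correct.

**Definition 2.4** A *superset query* about an unknown set $D\subseteq U$ names an arbitrary $X\subseteq U$ and is told whether $D\subseteq X$.

One query tells whether $D$ meets a given set $B$. If it does, binary search finds an element of $D\cap B$ with $\lceil\log N\rceil$ further queries.

## 3 Technical Summary

**Memory and queries:**
A $p$-pass machine with $m\ge\log N$ bits can be simulated with $O(p^5m\log^2N)$ superset queries. For one pass, it need only be correct on presentations of length $O(mN\log N)$.

**Deletions:**
With randomization, $O(p\log N)$ passes and $m\cdot\mathrm{poly}(p,\log N)$ bits solve the same problem on streams with deletions.

**Sublinear memory:**
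A compressing IIM may use exponentially many bits on words of length at most $\ell$. Still, it can learn no more from these words than polynomially many queries reveal.

**Finite languages:**
With polynomially many passes, learning with little memory is equivalent to a counting condition together with the existence of small tell-tales. Neither randomization nor dependence on the order adds power.

**Conservative learning:**
A family of infinite languages has a conservative compressing learner from incomplete text iff suitable tell-tales can be chosen within one sparse set.

## 4 Limited Memory and Superset Queries

**Theorem 4.1** *There is a constant $c$ with the following property. Let $M$ be a $p$-pass machine with $m\ge\log N$ bits and length $T\ge(cp^3m)^pN\log N$. For an unknown nonempty $D\subseteq U$, a deterministic algorithm asking at most $cp^5m\log^2N$ superset queries finds a state $q$ and sets $K,P$ such that*

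(a) *$K\subseteq D\subseteq P$ and $1\le|K|\le cp^5m\log N$;*

(b) *every $E$ with $K\subseteq E\subseteq P$ is the range of some $\sigma\in U^T$ on which $M$ ends in $q$.*

*In particular, these queries solve every problem that $M$ solves.*

The proof uses three lemmas.

- Lemma 4.2 concerns colourings of a product set.
- Lemma 4.3 shows that most elements can be inserted among repetitions of a small random sample without changing the state reached.
- Lemma 4.4 replaces the random sample by deterministic queries.

Put $\eta=1/(8p)$ and let $b$ be the least positive integer with $\eta b\ge8+6\ln b$. Thus $b\ge64p$ and $b=O(p\log 2p)$. Put
$$t=b^2m,\qquad n=bt,\qquad r=\lceil4\log N\rceil .$$
Since $3m\le t/2$ and $p\ln t\le p\sqrt t\le t/2$, we have
$$2^{2m}Nt^p\le e^t.\tag{1}$$

**Lemma 4.2** *Colour $[b]^t$ with at most $2^m$ colours. There are a point $y$ and a set $I\subseteq[t]\times[b]$ of $3t$ cells such that*

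(a) *$(k,y_k)\in I$ for all $k$;*

(b) *for each $(k,a)\notin I$, some $y'$ with the colour of $y$ satisfies $y'_k=a$ and $(j,y'_j)\in I$ for all $j\ne k$.*

**Proof:** Let $F$ be a largest colour class. For $J\subseteq[t]$ let $F_J$ be its projection to the coordinates in $J$. Start with $J=[t]$. As long as some $k\in J$ satisfies
$$|F_J|<(b-1)\,|F_{J-\{k\}}|,$$
remove $k$ from $J$. The density $|F_J|/b^{|J|}$ is initially at least $2^{-m}$ and never exceeds 1. Each removal multiplies it by more than $b/(b-1)$, and $(b/(b-1))^b>2$. So at most $bm=t/b$ coordinates are removed.

Consider the final $J$. For $y\in F_J$, call $(k,a)\in J\times[b]$ *blocked* if changing $y_k$ to $a$ leaves $F_J$. Fix $k\in J$ and partition $F_J$ according to the projection to $J-\{k\}$. By the Cauchy–Schwarz inequality, the class of a uniformly random $y\in F_J$ has expected size at least $|F_J|/|F_{J-\{k\}}|\ge b-1$. Hence on average at most one cell in row $k$ is blocked.

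Choose $y\in F_J$ with at most $t$ blocked cells and extend it to a member of $F$. Let $I$ contain the cells $(k,y_k)$, the blocked cells, and all cells in rows outside $J$. These are at most $3t$ cells; add others to reach $3t$.

If $(k,a)\notin I$, then $k\in J$ and the cell is not blocked. So some $y'\in F$ has $y'_k=a$ and agrees with $y$ on $J-\{k\}$. This $y'$ satisfies (b). ∎

Let $R$ be a one-pass machine with $m$ bits and length $ut$, where $1\le u\le Nt^p$. Divide its positions into $u$ consecutive *groups* of $t$ positions. Let $X=(x_{k,a})$ be a $t\times b$ matrix over $U$, and let $K_X$ be the set of its entries.

The matrix determines states $q_0,\dots,q_u$ as follows. The state $q_0$ is the initial state of $R$. Given $q_{\gamma-1}$, colour $y\in[b]^t$ by the state to which $x_{1,y_1}\cdots x_{t,y_t}$ leads from $q_{\gamma-1}$ in group $\gamma$. Apply Lemma 4.2, with a fixed rule for all choices, and let $q_\gamma$ be the colour of the point obtained. Thus some word in $K_X^t$ leads from $q_{\gamma-1}$ to $q_\gamma$.

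Say that $x\in U$ *fits* position $k$ of group $\gamma$ if some word in $K_X^{k-1}\,x\,K_X^{t-k}$ leads from $q_{\gamma-1}$ to $q_\gamma$ in that group. Let $loss(x)$ be the fraction of all $ut$ positions that $x$ does not fit. For a distribution $\nu$ on $U$, call $X$ *good* if
$$\sum_x\nu(x)\,loss(x)\le\eta .$$

**Lemma 4.3** *If the $n$ entries of $X$ are drawn independently from $\nu$, then $X$ fails to be good with probability at most $e^{-\eta n/2}$.*

**Proof:** Fix a group $\gamma$, two states $q,q'$ and a set $I$ of $3t$ cells. Let $K_I$ be the set of entries in these cells. Let $G_k$ consist of those $x$ for which some word in $K_I^{k-1}xK_I^{t-k}$ leads from $q$ to $q'$ in group $\gamma$. Put $\epsilon_k=1-\nu(G_k)$, and consider the event
$$\sum_k\epsilon_k>\eta t\quad\text{and}\quad x_{k,a}\in G_k\ \text{ for all }(k,a)\notin I.\tag{2}$$

Condition on the entries in $I$. They determine all $G_k$, and the remaining entries are independent. If the first part of (2) holds, the second has probability
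$$\prod_{(k,a)\notin I}(1-\epsilon_k)\le\exp\Big(-b\sum_k\epsilon_k+3t\Big)\le e^{-\eta n+3t}.$$

Now suppose that $X$ is not good. Then in some group $\gamma$, a random element fails to fit more than $\eta t$ positions on average. Take $q=q_{\gamma-1}$, $q'=q_\gamma$, and the set $I$ that Lemma 4.2 supplied for this group. The first part of (2) holds because $K_I\subseteq K_X$. The second holds by Lemma 4.2(b).

By (1), there are at most $e^t\binom{bt}{3t}\le e^tb^{3t}$ choices of $(\gamma,q,q',I)$. The probability of failure is therefore at most
$$\exp\big(t(4+3\ln b)-\eta n\big)\le e^{-\eta n/2}.\qquad∎$$

**Lemma 4.4** *Given $R$ and $\nu$, one can find with $O(n\log N)$ superset queries either a good matrix with entries in $D$, or a set $B$ disjoint from $D$ with $\nu(B)\ge\eta/4$.*

**Proof:** Fill the cells one at a time. For a partial filling $Y$, let $\pi(Y)$ be the probability that a completion drawn from $\nu$ is not good. Put
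$$B=\{x:\pi(Yx)\le\pi(Y)/(1-\eta/4)\}.$$
The $\nu$-average of $\pi(Yx)$ is $\pi(Y)$, so Markov's inequality gives $\nu(B)\ge\eta/4$. If $D$ misses $B$, return $B$. Otherwise find an element of $D\cap B$ and put it in the next cell.

If all cells are filled, Lemma 4.3 gives $\pi(X)\le e^{-\eta n/2}(1-\eta/4)^{-n}<1$. For a full matrix $\pi(X)$ is 0 or 1. Hence $X$ is good. ∎

**Proof of Theorem 4.1:** Find some $z\in D$. For large $c$ we have $T\ge rNt^p$. Fill all positions beyond $rNt^p$ with $z$ and absorb their effect into the preceding transition of each pass. So we may assume $T=rNt^p$. Divide the positions into $r$ consecutive *segments* of length $Nt^p$.

The algorithm maintains sets $K$ and $P$, a weight $w(x)\ge1$ for each $x\in U$, and a partition of each segment into consecutive *blocks*. Each block $\beta$ has a function $h_\beta$ that assigns to every $x\in U$ a word over $K\cup\{x\}$ of the length of $\beta$. An input is *admissible* if every block $\beta$ carries a word $h_\beta(x_\beta)$, where the $x_\beta\in U$ are chosen freely.

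Say that $\beta$ *omits* $x$ if $x$ does not occur in $h_\beta(x)$. For each segment take the fraction of its blocks that omit $x$, and let $H(x)$ be the sum of these $r$ fractions.

Initially $K=\{z\}$, $P=U$ and all weights are 1. The blocks are single positions, with $h_\beta(x)=x$. The algorithm runs through the stages $(i,j)\in[p]\times[r]$ in lexicographic order. Before stage $(i,j)$ the following hold.

(I) The blocks have length $t^i$ in the segments before $j$, and length $t^{i-1}$ in the others.

(II) In pass $i$, the machine $M$ enters segment $j$ in the same state on all admissible inputs.

(III) $2^{H(x)}\le w(x)$ for all $x$.

(IV) $K\subseteq D\subseteq P$.

*Stage $(i,j)$.* Let $R$ have one position for each block $\beta$ of segment $j$. It starts in the state given by (II). On reading $x$ at position $\beta$, it acts as pass $i$ of $M$ acts on $h_\beta(x)$ in that block. Its length is $ut$ with $u=Nt^{p-i}$.

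Put $Z=\sum_{x\in P}w(x)$, and let $\nu$ be the distribution on $P$ given by $\nu(x)=w(x)/Z$. Apply Lemma 4.4. If it returns a set $B$, remove $B$ from $P$ and restart the stage.

Otherwise it returns a good matrix $X$. Add $K_X$ to $K$ and multiply each $w(x)$ by $1+loss(x)$. Merge the blocks $\beta_1,\dots,\beta_t$ of each group $\gamma$ into one block. To define its function at $x$, choose a word $v\in U^t$ that leads $R$ from $q_{\gamma-1}$ to $q_\gamma$ as follows.

- If there is a $k$ such that $x$ fits position $k$ of the group and $\beta_k$ does not omit $x$, take $v\in K_X^{k-1}xK_X^{t-k}$.
- Otherwise take $v\in K_X^t$.

Then put
$$h_\gamma(x)=h_{\beta_1}(v_1)\cdots h_{\beta_t}(v_t).$$
This is a word over the new $K\cup\{x\}$.

*The invariants.* Conditions (I) and (IV) are clearly preserved. Every input that is now admissible was admissible before, and on it pass $i$ leaves segment $j$ in state $q_u$. This gives (II) for the next stage.

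If the new block $\gamma$ omits $x$, the second case applied. Then for every $k$, either $\beta_k$ omitted $x$ or $x$ did not fit position $k$. Thus $H(x)$ grows by at most $loss(x)$. Since $2^a\le1+a$ for $0\le a\le1$, condition (III) is preserved.

*The cost.* Each completed stage multiplies $Z$ by at most $1+\eta$. Each restart multiplies it by at most $1-\eta/4$. Since $P\supseteq D$ is nonempty, after $\rho$ restarts in total we have
$$1\le Z\le Ne^{r/8}(1-\eta/4)^\rho\le2^{r/2}(1-\eta/4)^\rho.\tag{3}$$
So $\rho\le16pr$, and Lemma 4.4 is used at most $17pr$ times. As $n=b^3m=O(p^4m)$, the number of queries is $O(p^5m\log^2N)$. Also $|K|\le1+prn=O(p^5m\log N)$. This proves (a).

*The presentations.* After the last stage, $M$ ends in one state $q$ on all admissible inputs, and each segment has $N$ blocks. By (III) and (3), every $x\in P$ has $H(x)\le r/2$. Hence at least $rN/2\ge N$ blocks do not omit $x$.

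Let $K\subseteq E\subseteq P$. Greedily give each $x\in E$ a block of its own that does not omit it, and write $h_\beta(x)$ there. Write $h_\beta(z)$ in every other block. The result is admissible and has range exactly $E$. This proves (b). ∎

The factor $m$ is necessary, since for $N=m$ a machine can store $D$. Repetitions are necessary too. Without them one bit computes the parity of $|D|$, whereas $N$ queries are needed to distinguish $U$ from all the sets $U-\{x\}$.

Conversely, $k$ queries can be answered with $k$ passes and $O(k)$ bits, one query per pass. This gives the following equivalence.

**Corollary 4.5** *A sequence of problems is deterministically solvable on presentations of every length with $(\log N)^{O(1)}$ bits and passes iff it is solvable with $(\log N)^{O(1)}$ superset queries.*

The construction also handles streams of insertions and deletions. Here $D$ is the set of elements with nonzero final count, and counts are bounded by a polynomial in $N$. We use the sampler of Jowhari, Sağlam and Tardos [14]. In one pass, with $\mathrm{poly}(\log N,\log(1/\delta))$ bits, it returns an element whose distribution is within total variation distance $\delta$ of uniform on $D$.

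**Theorem 4.6** *A problem solved by a machine as in Theorem 4.1 can be solved on streams with deletions, with probability at least $2/3$, using $O(p\log N)$ passes and $m\cdot\mathrm{poly}(p,\log N)$ bits of long term memory.*

**Proof:** If $m>N$, store all counts. Otherwise use one pass to find $z$ and run the construction with $P=D$ throughout. In each stage, draw $X$ from $\nu$ instead of applying Lemma 4.4. Updating the blocks and weights requires only $X$, so the algorithm need not know $P$. It suffices to store $z$ and the matrices.

Each matrix takes one pass. Replace $x$ by $\min(\lceil w(x)\rceil,2^r)$ distinct copies, which gives a universe of size $\mathrm{poly}(N)$. While all earlier matrices are good, (3) shows that the cap does not affect $D$. Sample a copy uniformly and accept its element $x$ with probability $w(x)/\lceil w(x)\rceil\ge1/2$. Accepted elements have distribution $\nu$.

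Run $8n$ independent samplers per stage, with $\delta=1/(100prn)$. With exact samplers, fewer than $n$ acceptances occur with probability at most $e^{-n}$. By Lemma 4.3, the total probability of failure is at most
$$(8prn+1)\delta+pr\,(e^{-n}+e^{-\eta n/2})<1/3.\qquad∎$$

## 5 Families Learnable with Little Memory

The state in Theorem 4.1 is also reached on the small set $K$, where a compressing learner has little memory. This yields a bound far below the learner's allowance on $D$.

**Lemma 5.1** *For every compressing IIM $M$ for $\mathcal L$ there is a nondecreasing polynomial $g$ with the following property. Let $\ell\ge1$, let $\tau$ be a known sequence with at most $\ell g(\ell)$ distinct words, and suppose $range(\tau)\cup D\subseteq L\cap\Sigma^{\le\ell}$ for some $L\in\mathcal L$.*

*Then $g(\ell)$ superset queries about $D$ yield a configuration and sets $K\subseteq D\subseteq P$ with $|K|\le g(\ell)$. Every $E$ between $K$ and $P$ is the range of some $\sigma$ such that $\tau\sigma$ leads $M$ to that configuration.*

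**Proof:** One query handles $D=\emptyset$, with $K=P=\emptyset$. Let $U=\Sigma^{\le\ell}$, and let $m\ge\ell$ be chosen below.

Run $M$ from its configuration after $\tau$. Move to a permanent error state if $M$ is undefined or uses more than $m$ bits. Record the latest new guess by storing the memory and the word that produced it. This is a one-pass machine with $O(m)$ bits, of any length we wish. Theorem 4.1 bounds both $|K|$ and the number of queries by $g=Cm\ell^2$, for a constant $C$.

With $c,\varepsilon$ as in Definition 2.2, choose $m$ to be a polynomial in $\ell$ so large that
$$c\,\ell^c\big((\ell+1)g+1\big)^{1-\varepsilon}\le m.$$
This is possible because the left side is $O(\ell^{c+3}m^{1-\varepsilon})$.

The sequence $\tau$ followed by the presentation of $K$ lies in $L$ and has at most $(\ell+1)g$ distinct words. So it causes no error. Hence the common final state is not the error state, and it determines the configuration for every $E$. ∎

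The next theorem holds in the original one-pass model of [15], for arbitrary families.

**Theorem 5.2** *Let a compressing IIM infer $\mathcal L$. There is a polynomial $g$ such that, for every $\ell\ge1$, each $L\in\mathcal L$ is determined by $g(\ell)$ superset queries about $L\cap\Sigma^{\le\ell}$ together with the words of $L$ longer than $\ell$. In particular, at most $2^{g(\ell)}$ members of $\mathcal L$ have the same words longer than $\ell$.*

**Proof:** Apply Lemma 5.1 with empty $\tau$. If two members give the same answers, their short parts have presentations leading to the same configuration. If their long parts agree, continue both presentations by the same text for that part. The learner converges to the same index on both texts. So the two members are equal. ∎

With several passes there is a converse. Let $\mathcal L$ consist of finite languages, and let $\mathcal L_\ell$ contain its members within $\Sigma^{\le\ell}$. A *multi-pass learner* is given $\ell$ and repeatedly reads one finite sequence with range $L\in\mathcal L_\ell$. The end of each pass is signalled, and its final memory must determine $L$.

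It is *compressing* if the bound of Definition 2.2 holds throughout, on all presentations of subsets of members. A *probabilistic* learner has random transitions and must succeed on every presentation with probability at least $2/3$. Below, "polynomial" means polynomial in $\ell$.

**Theorem 5.3** *For a family $\mathcal L$ of finite languages, these conditions are equivalent:*

(a) *A compressing learner learns $\mathcal L$ with polynomially many passes.*

(b) *A learner whose memory after each pass depends only on the range of its input learns $\mathcal L$ with polynomial memory and passes.*

(c) *A probabilistic learner learns $\mathcal L$ with polynomial memory and passes.*

(d) *Polynomially many superset queries identify the members of $\mathcal L_\ell$.*

(e) *There is a polynomial $k$ such that $|\mathcal L_\ell|\le2^{k(\ell)}$, and every $A\subseteq\Sigma^{\le\ell}$ has a subset $K$ of at most $k(\ell)$ words for which at most one $L\in\mathcal L$ satisfies $K\subseteq L\subseteq A$.*

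For $A\in\mathcal L$, the set $K$ in (e) is a tell-tale in the sense of Angluin [1]. Condition (e) asks for small tell-tales also for the sets outside the family.

**Proof:** Answering one query per pass gives (d)$\Rightarrow$(b), and (b) implies both (a) and (c). Three implications remain.

Proof of (a)$\Rightarrow$(d): One query recognizes the empty language. Cut off the learner at $m\ge\ell$ bits with an error state. Theorem 4.1 gives $|K|=O(p^5m\ell)$. Since $p$ is polynomial, a large enough polynomial $m$ exceeds the memory bound on every set of this size. As in Lemma 5.1, the state found is not the error state. It is therefore the final memory on some presentation of $L$, and it determines $L$.

Proof of (c)$\Rightarrow$(e): We use a theorem of Bar-Yossef et al. [3]. Suppose that $d$ players hold subsets of $[h]$ that are either pairwise disjoint, or share one element and are otherwise pairwise disjoint. Distinguishing these cases with bounded error requires $\Omega(h/d^2)$ bits of broadcast communication.

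Let the learner use $m$ bits and $p$ passes. It has at most $2^m$ outputs, so $|\mathcal L_\ell|\le2^m$. Put $N=|\Sigma^{\le\ell}|$ and $d=\lceil\log N\rceil+2$. Choose a polynomial $h$ for which the cited lower bound exceeds $dpm+d^2$.

Given $A$, let $V$ consist of the members of $\mathcal L$ properly contained in $A$. While $V$ is nonempty and some $x\in A$ is missing from at least $|V|/h$ of its members, put $x$ into $K$ and discard those members. If $V$ becomes empty, then $|K|\le hm$ and $K$ is as required.

Suppose instead that the process stops with $V\ne\emptyset$. Draw $L_1,\dots,L_h$ independently and uniformly from $V$. A given $x\in A$ is missing from $d$ or more of them with probability at most $1/d!<1/N$. Fix a draw in which this happens for no $x$.

A player holding $Y\subseteq[h]$ presents the words of $A$ that belong to all $L_j$ with $j\in Y$. The players simulate the learner with $dpm$ bits, rejecting if it exceeds its bounds. Suppose their sets share $j$. No word outside $L_j$ is presented. A word of $L_j$ presented by nobody would be missing from $L_i$ for $d$ different indices $i$. So the range is $L_j$, and the learner outputs it with probability at least $2/3$.

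Since each $L_j$ is a proper subset of $A$, fewer than $d$ indices name the output language. With $d^2$ further bits, the players check whether one of these indices is common to all. This protocol contradicts the choice of $h$.

Proof of (e)$\Rightarrow$(d): We adapt the halving method of Hegedüs [12] and Hellerstein et al. [13]. Write $k=k(\ell)\ge1$. Let $V$ be the set of remaining candidates, with $|V|\ge2$. Let $A$ contain the words missing from fewer than $|V|/(2k)$ candidates, and ask whether $L\subseteq A$.

If not, find a word of $L-A$. It eliminates at least $|V|/(2k)$ candidates. If so, take $K\subseteq A$ from (e). Fewer than $|V|/2$ candidates fail to contain $K$, and at most one of the others lies within $A$. Thus at most $\lceil|V|/2\rceil$ remain. After $O(k^2)$ rounds of $O(\ell)$ queries, only $L$ is left. ∎

## 6 Conservative Learning from Incomplete Text

We return to learning in the limit with one pass. An *incomplete text* for $L$ is a text for $L-F$, where $F$ is finite [22]. The learner must still converge to an index of $L$. A set is *sparse* if its number of words of length at most $\ell$ is bounded by a polynomial in $\ell$.

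Call a finite $K\subseteq L$ a *robust tell-tale* for $L$ if no other $L'\in\mathcal L$ contains $K$ and has $L'-L$ finite.

**Theorem 6.1** *For a nonempty family $\mathcal L$ of infinite languages, these conditions are equivalent:*

(a) *A conservative compressing IIM infers $\mathcal L$ from incomplete text.*

(b) *A conservative IIM infers $\mathcal L$ from incomplete text with memory that is both polynomial in the longest word length and $O(s^{1-\varepsilon})$ in the data size $s$, for some $\varepsilon>0$.*

(c) *There is a sparse set $S$ such that, for all $L\in\mathcal L$ and all $h$, some robust tell-tale for $L$ consists of words of $S$ longer than $h$.*

**Proof:** Clearly (b) implies (a). Fix a list $L_0,L_1,\dots$ of $\mathcal L$ in which every member occurs infinitely often.

Proof of (a)$\Rightarrow$(c): Fix $L$ and $h$, and take $g$ from Lemma 5.1. For $\ell=h+1,h+2,\dots$ apply that lemma to the prefix $\tau_{h+1}\cdots\tau_{\ell-1}$ and the set $D=L\cap\Sigma^\ell$. Let $\sigma_\ell$ be the presentation of $D$ and $\tau_\ell$ that of the small subset.

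Each $\tau_\ell$ has at most $g(\ell)$ distinct words, so the lemma applies again at the next length. By induction, $\sigma_{h+1}\cdots\sigma_\ell$ and $\tau_{h+1}\cdots\tau_\ell$ lead to the same configuration.

The $\sigma_\ell$ form an incomplete text for $L$. So for some $\ell$, the most recent guess on $\tau=\tau_{h+1}\cdots\tau_\ell$ is an index of $L$. Suppose $range(\tau)\subseteq L'$, where $L'\in\mathcal L$ and $L'-L$ is finite. Then $\tau$ followed by a text for $L\cap L'$ is an incomplete text for $L'$. A conservative learner never leaves its guess on this text, so $L'=L$.

Thus $range(\tau)$ is a robust tell-tale. Its words are longer than $h$, and it has at most $g(\ell)$ words of each length $\ell$. Choose such a set for each $L_j$ with $h=j$, and let $S$ be their union. Then $S$ has at most $\ell g(\ell)$ words of length $\ell$ and satisfies (c).

Proof of (c)$\Rightarrow$(b): Choose a robust tell-tale $K_j\subseteq S$ for $L_j$ whose words are longer than $2^j$. The learner records which words of $S$ it has read. It *opens* candidate $j$ when it first reads a word longer than $2^j$. From then on, it *cancels* $j$ if it reads a word outside $L_j$.

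Whenever it has no uncancelled current candidate, it adopts the least open, uncancelled $j$ for which all of $K_j$ has been read, if there is one, and guesses $L_j$. This learner is conservative.

Consider an incomplete text for $L$. For some $j^*$ with $L_{j^*}=L$, no word of $K_{j^*}$ is omitted. This candidate eventually becomes available and is never cancelled. Afterwards only candidates $j\le j^*$ are adopted, each at most once. So there is a final candidate $j$, which is never cancelled. Then $K_j\subseteq L$ and $L-L_j$ is finite. Hence $L=L_j$.

Let $S$ have at most $(x+2)^a$ words of length at most $x$, and let $\ell$ be the longest length read. The status of the candidates takes $O(\log(\ell+2))$ bits. So does each recorded word, when stored by its rank in $S$ in length-lexicographic order. The memory is therefore polynomial in $\ell$.

For every $x\ge1$, data of total length $s\ge1$ contain at most $(x+2)^a+s/x$ words of $S$. Taking $x=s^{1/(a+1)}$ bounds the memory by $O(s^{a/(a+1)}\log(s+2))$. ∎

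The learner in (b) is recursive if $S$ is recursive, the $L_j$ are uniformly recursive, and $K_j$ can be computed from $j$.

## 7 Conclusion

First, we showed that on presentations with arbitrary order and repetitions, a deterministic machine achieves no more than a number of superset queries nearly linear in its memory. Second, we used this to bound what every compressing learner can learn, and to characterize learning of finite languages with polynomial memory and passes. Third, for conservative learning from incomplete text, all bounds $O(s^{1-\varepsilon})$ can be tightened to a polynomial in the word length, and sparse tell-tales describe the learnable families.

Three questions remain open here. For one pass over complete texts, Theorem 5.2 is only a necessary condition. We do not know whether the general simulation extends to probabilistic machines. Finally, the presentations in Theorem 4.1 have length exponential in $p$, and we do not know whether this can be avoided.
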